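# Exact Growth Conditions for the Safeguard on Orthogonal Corrections in Inertial Projection Methods for Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Keywords:** Monotone nonlinear equations; Projection method; Multi-step direction; Angle condition; Hilbert space

**Abstract.** Sukprasert's inertial multi-step projection method for monotone Lipschitz equations adds an orthogonal correction to the negative residual. A safeguard limits the length of this correction to $\kappa$ times that of the residual. We replace $\kappa$ by a sequence $\kappa_k\ge1$ and determine when every choice of corrections obeying the bound leads to a solution. In $\mathbb R^n$, $n\ge2$, the exact condition is $\sum\kappa_k^{-4}=\infty$. In an infinite-dimensional Hilbert space, for nondecreasing $\kappa_k$, the answer depends on the line search. With the residual-weighted rule of the original method, weak convergence is guaranteed if and only if $\kappa_k$ is bounded. With the standard unweighted rule, it is guaranteed if and only if $\kappa_k=O(\log k)$. For the latter rule and linear or odd mappings, the exact condition is $\sum1/(k\kappa_k)=\infty$, and convergence is then in norm. The finite-dimensional counterexample uses the original multi-step direction, while the infinite-dimensional ones use general orthogonal corrections.

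## 1. Introduction

Monotone equations describe equilibria, saddle points and many inverse problems. We study the equation

$$F(x^*)=0,\tag{1.1}$$

where $F$ is a monotone Lipschitz mapping on a real Hilbert space $H$. The hyperplane projection technique of Solodov and Svaiter [12] solves (1.1) using values of $F$ alone. It is usually combined with the line search of Zhang and Zhou [15] or with the residual-weighted line search of Li and Li [9].

Sukprasert [13] recently added summable inertia and a multi-step direction to this scheme. As in Cheng [4], the memory term is made orthogonal to the residual. Its length is then limited to $\kappa$ times that of the residual. The convergence proof in [13] uses no other property of this term.

Fixed safeguards are also used in general convergence frameworks. Kimiaei, Shabani and Breuß [7], for example, prove convergence and complexity bounds in $\mathbb R^n$ for rescaled directions that satisfy a fixed angle condition. In minimization, however, Zoutendijk's condition [16] allows the angle to approach a right angle. This suggests asking how fast the safeguard of [13] may grow. Since the method is intended for large systems, we also ask what remains true independently of the dimension.

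We call a sequence $\kappa_k\ge1$ *safe* if weak convergence to a solution is guaranteed for all orthogonal corrections obeying it. Table 1 gives the answer.

**Table 1.** Necessary and sufficient conditions for safety. In the last two rows, $\dim H=\infty$ and $\kappa_k$ is nondecreasing.

| Monotone Lipschitz mappings with a zero | Unweighted line search | Weighted line search |
|---|---|---|
| All mappings on $\mathbb R^n$, $n\ge2$ | $\sum\kappa_k^{-4}=\infty$ | $\sum\kappa_k^{-4}=\infty$ |
| Linear mappings, or odd mappings, on $H$ | $\sum1/(k\kappa_k)=\infty$ | $\sup\kappa_k<\infty$ |
| All mappings on $H$ | $\kappa_k=O(\log k)$ | $\sup\kappa_k<\infty$ |

Our contributions are the following:

(i) for the unweighted rule, logarithmic growth is the exact limit for nondecreasing safeguards in infinite dimensions (Theorems 4.5 and 5.8);

(ii) for the same rule, odd mappings tolerate faster growth, such as $\log k\,\log\log k$, and give convergence in norm (Theorems 4.6 and 5.5);

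(iii) for the weighted rule, no unbounded nondecreasing safeguard is safe in infinite dimensions, although $\kappa_k=k^{1/4}$ is safe in every $\mathbb R^n$ (Theorems 4.4, 5.1 and 5.9); and

(iv) for the unweighted rule and nondecreasing safeguards, the residual in $\mathbb R^n$ tends to zero uniformly in $n$ exactly when $\kappa_k=o(\log k)$ (Corollary 5.6).

The closest earlier results that we know come from greedy approximation. Temlyakov [14] proved that the weak greedy algorithm with weakness parameters $t_k$ converges if $\sum t_k/k=\infty$. Livshits and Temlyakov [10] proved necessity for monotone $t_k$, and Borodin and Kopecká [2] extended the theory to projections onto convex sets. Those results require each projection to achieve a prescribed fraction of the largest available distance. The cuts used here have no such property, even without a correction.

We borrow several ideas. The subsequence in Theorem 4.6 is selected as in Jones [6], and oddness is used as in Baillon, Bruck and Reich [1]. Comparison with the continuous flow is classical [8]. Counterexamples that move a vector through infinitely many coordinates at a summable cost appear in [5, 10].

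All our sufficient conditions apply to the directions of [13]. In infinite dimensions we prove necessity for the class of all safeguarded orthogonal corrections, and we do not claim it for corrections formed from previous displacements. All counterexamples have zero inertia.

Section 2 collects standard facts, and Section 3 states the method. Section 4 proves sufficiency, Section 5 proves necessity, and Section 6 concludes.

## 2. Preliminaries

Write $S=\{x\in H:F(x)=0\}$.

**Definition 2.1.** A mapping $F$ is *odd* if $F(-x)=-F(x)$ for all $x$. A bounded linear operator $A$ is *skew* if $A^*=-A$.

**Assumption 2.2.** Throughout the paper:

(A1) $S\ne\emptyset$;

(A2) $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in H$;

(A3) $\|F(x)-F(y)\|\le L\|x-y\|$ for some $L>0$ and all $x,y\in H$.

**Lemma 2.3** (see [3]). *If $y'=-F(y)$, then $\|F(y(t))\|$ is nonincreasing.*

*Proof.* By (A2), $\|y(t+h)-y(t)\|$ is nonincreasing in $t$. Divide by $h$ and let $h\downarrow0$. ∎

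**Lemma 2.4** (Opial's argument [11]). *If $F(w_k)\to0$ and $\|w_k-x^*\|$ converges for every $x^*\in S$, then $w_k$ converges weakly to a point of $S$.*

*Proof.* The sequence is bounded. By (A2), each weak cluster point $\bar x$ satisfies $\langle F(y),y-\bar x\rangle\ge0$ for all $y$. Taking $y=\bar x-tF(\bar x)$ and letting $t\downarrow0$ gives $\bar x\in S$. If $\hat x$ is another weak cluster point, then $\langle w_k,\bar x-\hat x\rangle$ converges, so $\bar x=\hat x$. ∎

## 3. Inertial Projection Method with a Growing Safeguard

Fix $\rho,\sigma>0$, $\eta\in(0,1)$, a summable sequence $\varepsilon_k\ge0$, and a sequence $\kappa_k\ge1$.

### 3.1. Extrapolation and search direction

Choose $\theta_k\ge0$ and set

$$w_k=x_k+\theta_k(x_k-x_{k-1}),\qquad\text{where}\quad\theta_k\|x_k-x_{k-1}\|\le\varepsilon_k.\tag{3.1}$$

With $g_k=F(w_k)$, the direction is

$$d_k=-g_k+p_k,\qquad\langle p_k,g_k\rangle=0,\qquad\|p_k\|\le\kappa_k\|g_k\|.\tag{3.2}$$

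In [13], $\kappa_k$ is constant and $p_k=\beta_kq_k$, where $q_k$ is the part orthogonal to $g_k$ of an average of recent displacements $w_j-w_{j-1}$.

From (3.2), $\|g_k\|\le\|d_k\|\le2\kappa_k\|g_k\|$. By (A2) and (A3),

$$\|g_k\|^2-L\alpha\|d_k\|^2\le-\langle F(w_k+\alpha d_k),d_k\rangle\le\|g_k\|^2\qquad(\alpha>0).\tag{3.3}$$

### 3.2. Line search and projection

Let $\alpha_k$ be the largest element of $\mathcal G=\{\rho\eta^j:j\ge0\}$ satisfying the unweighted rule

$$-\langle F(w_k+\alpha d_k),d_k\rangle\ge\sigma\alpha\|d_k\|^2,\tag{U}$$

or, alternatively, the weighted rule used in [13],

$$-\langle F(w_k+\alpha d_k),d_k\rangle\ge\sigma\alpha\|F(w_k+\alpha d_k)\|\,\|d_k\|^2.\tag{W}$$

Both searches terminate by (3.3). Put $z_k=w_k+\alpha_kd_k$, $u_k=w_k-z_k$, $v_k=F(z_k)$, and

$$\xi_k=\frac{\langle v_k,u_k\rangle}{\|v_k\|^2},\qquad x_{k+1}=w_k-\xi_kv_k,\qquad\delta_k=\xi_k\|v_k\|.\tag{3.4}$$

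**Algorithm 1.** Choose $x_0,x_1\in H$ and one of the two rules. For $k=1,2,\dots$:

1. Form $w_k$ by (3.1). Stop if $g_k=0$.
2. Choose any $p_k$ satisfying (3.2).
3. Compute $\alpha_k$ and $z_k$. Stop if $v_k=0$.
4. Compute $x_{k+1}$ by (3.4).

The algorithm stops only at a solution. A *run* is an execution that never stops.

**Definition 3.1.** For a given rule, $\{\kappa_k\}$ is *safe* for a class of mappings if, in every run on every mapping of the class, $x_k$ converges weakly to a point of $S$.

## 4. Convergence Analysis

Fix $x^*\in S$ and $M\ge\|x_1-x^*\|+\sum\varepsilon_k$. Unless stated otherwise, the positive constants $c,C$ in this section depend only on $L,M,\rho,\eta,\sigma$. They may change from line to line.

**Lemma 4.1.** *Under either rule, $\|x_k-x^*\|$ converges, $\|w_k-x^*\|\le M$, $\|u_k\|\le C$, and*

$$\sum_k\delta_k^2\le3M^2,\qquad\delta_k\ge c\,\kappa_k^{-2}\|g_k\|^2.\tag{4.1}$$

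*Under (U), with $a_k=\xi_k\|u_k\|$, we also have*

$$\xi_k\ge c\kappa_k^{-2},\qquad\sigma\xi_k\|u_k\|^2\le\delta_k^2,\tag{4.2}$$

$$c\kappa_k^{-3}\|g_k\|\le a_k\le C,\qquad a_k\|g_k\|\le C\kappa_k\delta_k^2.\tag{4.3}$$

*Proof.* As in [13], $\langle v_k,z_k-x^*\rangle\ge0$ gives

$$\|x_{k+1}-x^*\|^2\le\|w_k-x^*\|^2-\delta_k^2.\tag{4.4}$$

Hence $\|x_{k+1}-x^*\|\le\|w_k-x^*\|\le\|x_k-x^*\|+\varepsilon_k$. These distances therefore converge and are at most $M$. Summing (4.4), with $\|w_k-x^*\|^2\le\|x_k-x^*\|^2+2M\varepsilon_k$, bounds $\sum\delta_k^2$. Also $\|g_k\|\le LM$.

We next show that

$$\|g_k\|\le C\kappa_k\|u_k\|.\tag{4.5}$$

This is immediate if $\alpha_k=\rho$ or $\|u_k\|>\eta$. Otherwise $\alpha=\alpha_k/\eta$ was rejected, and $\|F(w_k+\alpha d_k)\|\le L(M+1)$. Then (3.3) gives $\|g_k\|^2\le C\alpha\|d_k\|^2\le C\kappa_k\|u_k\|\|g_k\|$, which proves (4.5).

Rule (W) says that $\sigma\|u_k\|^2\le\delta_k$. Together with $\delta_k\le\|u_k\|$ and (4.5), this proves the assertions for (W).

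Under (U), we have $\sigma\|u_k\|^2\le\langle v_k,u_k\rangle\le\langle g_k,u_k\rangle$. Hence $\sigma\|u_k\|\le\min\{\|v_k\|,\|g_k\|\}$. By (A3), each of $\|v_k\|$ and $\|g_k\|$ is then at most $1+L/\sigma$ times the other. Moreover,

$$\sigma\frac{\|u_k\|^2}{\|v_k\|^2}\le\xi_k\le\frac1\sigma,\qquad\sigma\xi_k\|u_k\|^2\le\xi_k\langle v_k,u_k\rangle=\delta_k^2.$$

Combining these inequalities with (4.5) gives (4.1)–(4.3). ∎

We interpolate the iterates. Let $t_1=0$ and $t_{k+1}=t_k+\xi_k$. On $[t_k,t_{k+1})$ define

$$X(t)=w_k-(t-t_k)v_k,\qquad Z(t)=z_k,\qquad V(t)=v_k,\qquad U(t)=X(t)-Z(t).$$

The jump of $X$ at $t_k$ has norm at most $\varepsilon_k$. Between jumps, (3.4) gives

$$X'=-V=-F(Z),\qquad\langle V,U\rangle\ge0,\qquad\|U\|\le\|u_k\|.\tag{4.6}$$

**Lemma 4.2.** *Under (U), for $j<N$,*

$$\|g_N\|\le\|g_j\|+L\Big(2\|g_j\|\sum_{k=j}^{N-1}a_k\Big)^{1/2}+L\sum_{k>j}\varepsilon_k.$$

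*Proof.* Let $y'=-F(y)$ with $y(t_j)=w_j$. Lemma 2.3 gives $\|F(y(t))\|\le\|g_j\|$ for $t\ge t_j$. On the $k$th interval, (A2) and (4.6) yield

$$\tfrac12\tfrac{d}{dt}\|X-y\|^2=-\langle V-F(y),X-y\rangle\le-\langle V-F(y),U\rangle\le\|g_j\|\|u_k\|.$$

Thus $D_k=\|w_k-y(t_k)\|$ satisfies $D_j=0$ and $D_{k+1}\le(D_k^2+2\|g_j\|a_k)^{1/2}+\varepsilon_{k+1}$. By induction,

$$D_N\le\Big(2\|g_j\|\sum_{k=j}^{N-1}a_k\Big)^{1/2}+\sum_{k>j}\varepsilon_k.$$

Finally, $\|g_N\|\le\|F(y(t_N))\|+LD_N$. ∎

The next lemma bounds from below the part of $\sum\delta_k^2$ that must be spent to produce a large residual at a late iteration.

**Lemma 4.3.** *Use (U), let $\kappa_k$ be nondecreasing, and let $\nu>0$. There are $c_\nu>0$ and $N_\nu$, depending only on $\nu,L,M,\rho,\eta,\sigma$ and $\{\varepsilon_k\}$, such that $N\ge N_\nu$ and $\|g_N\|\ge\nu$ imply*

$$\sum_{N/2\le j<N}\delta_j^2\ge\frac{c_\nu}{\kappa_N}\log\frac{c_\nu N}{\kappa_N^3}.\tag{4.7}$$

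*Proof.* Choose $N_\nu\ge2$ with $L\sum_{k>N_\nu/2}\varepsilon_k\le\nu/2$. Put $T_j=1+\sum_{k=j}^{N-1}a_k$. For $N/2\le j<N$, Lemma 4.2 gives

$$\|g_j\|T_j\ge\nu_1:=\min\{\nu/4,\ \nu^2/(32L^2)\}.$$

Since $a_j\le C$, we have $T_j\le CT_{j+1}$. Therefore (4.3) yields

$$\log\frac{T_j}{T_{j+1}}\le\frac{Ca_j}{T_j}\le\frac{C\kappa_N\delta_j^2}{\nu_1},\qquad T_j^2-T_{j+1}^2\ge a_jT_j\ge\frac{c\nu_1}{\kappa_N^3}.$$

Summing the first inequality gives $\sum\delta_j^2\ge c\nu_1\kappa_N^{-1}\log T_{\lceil N/2\rceil}$. Summing the second gives $T_{\lceil N/2\rceil}^2\ge c\nu_1N\kappa_N^{-3}$. ∎

**Theorem 4.4.** *Use either rule.*

*(a) If $\dim H<\infty$ and $\sum\kappa_k^{-4}=\infty$, every run converges to a point of $S$.*

*(b) If $\kappa_k$ is bounded, every run converges weakly to a point of $S$.*

*Proof.* In (a), (4.1) gives $\liminf\|g_k\|=0$. Since $w_k-x_k\to0$, a subsequence of $x_k$ converges to some $\bar x\in S$. The sequence $\|x_k-\bar x\|$ converges, so its limit is zero. In (b), which is the Hilbert-space form of the theorem in [13], (4.1) gives $g_k\to0$, and Lemma 2.4 applies. ∎

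**Theorem 4.5.** *Use (U), and let $\kappa_k=O(\log k)$ be nondecreasing. In every run, $F(w_k)\to0$ and $x_k$ converges weakly to a point of $S$.*

*Proof.* The left side of (4.7) tends to zero, whereas the right side has a positive lower limit. Hence, for each $\nu>0$, the inequality $\|g_N\|\ge\nu$ holds only finitely often. Apply Lemma 2.4. ∎

**Theorem 4.6.** *Use (U), and let $F$ be odd. If $\kappa_k$ is nondecreasing and $\sum1/(k\kappa_k)=\infty$, every run converges in norm to a point of $S$.*

*Proof.* Constants in this proof may depend on the run.

*Step 1: a subsequence.* Put $T_k=1+\sum_{i\le k}a_i$, with $T_0=1$. We claim that

$$\liminf_k\|g_k\|T_k=0.\tag{4.8}$$

Otherwise $\inf_k\|g_k\|T_k>0$. As in Lemma 4.3, we then obtain

$$\kappa_k^{-1}\log(T_k/T_{k-1})\le C\delta_k^2,\qquad T_k^2\ge1+ck\kappa_k^{-3}.$$

Fix $N$. For $0<s<1$, let $j(s)$ be the number of $k\le N$ with $1/\kappa_k>s$. Then $T_{j(s)}^2\ge c(j(s)+1)s^3$, and so

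$$\begin{aligned}\sum_{k\le N}\frac1{\kappa_k}\log\frac{T_k}{T_{k-1}}&=\int_0^1\log T_{j(s)}\,ds\\&\ge\frac12\int_0^1\log(j(s)+1)\,ds-C=\frac12\sum_{k\le N}\frac1{\kappa_k}\log\frac{k+1}{k}-C.\end{aligned}$$

The left side is bounded and the right side diverges. This proves (4.8).

*Step 2: comparison of time shifts.* The Cauchy–Schwarz inequality gives $\sum\kappa_k^{-2}=\infty$, so $t_k\to\infty$ by (4.2). The functions $X$ and $Z$ are bounded, and $\|X(t)\|$ converges because $0\in S$. Since $X'=-V$ and the jumps are summable,

$$\Big\|\int_IV\Big\|\le C\quad\text{for every bounded interval }I.\tag{4.9}$$

Write $X_h=X(\cdot+h)$, and similarly for $Z,V,U$. Oddness and (A2) give $\langle V+V_h,Z+Z_h\rangle\ge0$. By (4.6), between jumps,

$$\tfrac12\tfrac d{dt}\|X+X_h\|^2\le-\langle V,U_h\rangle-\langle V_h,U\rangle.$$

Integrate over $[s,t]$ and average over $h\in[0,\ell]$. In each term on the right, fix the argument of $U$ and integrate $V$ first, using (4.9). The result is at most $C\ell^{-1}\int_0^{t+\ell}\|U\|$. The jumps contribute at most $C\sum_{t_k>s}\varepsilon_k$.

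Define

$$\Phi(s,\ell)=\frac1\ell\int_0^\ell\|X(s)-X(s+h)\|^2\,dh.$$

The parallelogram law and the convergence of $\|X(t)\|$ now give

$$\Phi(s,\ell)\le\Phi(t,\ell)+\frac C\ell\int_0^{t+\ell}\|U\|+\psi(s)\qquad(t\ge s),\tag{4.10}$$

where $\psi(s)\ge0$ is independent of $t$ and $\ell$, and $\psi(s)\to0$ as $s\to\infty$.

*Step 3: the Cauchy property.* Take $k$ along a subsequence with $\|g_k\|T_k\to0$, and put $\ell_k=(T_k/\|g_k\|)^{1/2}$. Then $\ell_k\to\infty$, $T_k/\ell_k\to0$ and $\ell_k\|g_k\|\to0$. By (4.2), $\int_0^\infty\|U\|^2<\infty$. Hence

$$\int_0^{t_k+\ell_k}\|U\|\le T_k+C\sqrt{\ell_k}=o(\ell_k).$$

Moreover, (4.6) and (A2) give

$$\tfrac12\tfrac d{dt}\|X-w_k\|^2\le-\langle V,Z-w_k\rangle\le-\langle g_k,Z-w_k\rangle\le C\|g_k\|.$$

Thus $\Phi(t_k,\ell_k)\le C\ell_k\|g_k\|+C\sum_{i>k}\varepsilon_i\to0$.

Apply (4.10) with $t=t_k$ and $\ell=\ell_k$. A fixed shift of the averaging interval has no effect in the limit, so

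$$\limsup_k\frac1{\ell_k}\int_0^{\ell_k}\|X(s)-X(\tau)\|^2\,d\tau\le\psi(s)\qquad\text{for every }s.$$

The triangle inequality in $L^2$ gives $\|X(s)-X(s')\|\le\psi(s)^{1/2}+\psi(s')^{1/2}$. Therefore $w_k$, and hence $x_k$, converges in norm. The limit lies in $S$ by (4.8). ∎

## 5. Sharpness on Four Test Problems

Throughout this section $\theta_k=0$, so distances to solutions never increase. The letter $J$ denotes the rotation of a plane through a right angle. If $F=A$ is skew, the projection hyperplane contains the origin, and every direction of the form (3.2) satisfies

$$-\langle A(x+\alpha d),d\rangle=\|Ax\|^2\quad\text{for all }\alpha.\tag{5.1}$$

### 5.1. Finite dimensions

**Problem 1 (P1).** Let $F=J\oplus0$ on $\mathbb R^2\oplus\mathbb R^{n-2}$.

**Theorem 5.1.** *If $\sum\kappa_k^{-4}<\infty$, then under either rule P1 has a run that stays a positive distance from $S$. Its corrections have the form $\beta_kq_k$ of [13], with memory length two and equal weights.*

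*Proof.* Start in $\mathbb R^2\setminus\{0\}$. Take $p_1=p_2=0$, so that $\|x_3\|\ge\|x_1\|/(1+\rho^2)$. For $k\ge3$ take $p_k=\kappa_kx_k$. Then

$$z_k=(1+\alpha_k\kappa_k)x_k-\alpha_kJx_k,\qquad\delta_k=\frac{\alpha_k\|x_k\|^2}{\|z_k\|}<\|x_k\|,\qquad\|x_{k+1}\|^2=\|x_k\|^2-\delta_k^2.$$

In particular, $\|z_k\|\ge\|x_k\|$.

Under (U), (5.1) gives $\delta_k/\|x_k\|\le\alpha_k\le1/(\sigma\kappa_k^2)$. The product $\prod(1-\delta_k^2/\|x_k\|^2)$ is therefore positive. Under (W), it gives $\delta_k\le\alpha_k\|z_k\|\le1/(\sigma\kappa_k^2)$, and it suffices to take $\|x_1\|$ large.

Each $x_{k+1}$ is the projection of $x_k$ onto a line turned through an angle $\psi_k\in(0,\pi/2)$, always in the same sense. Consequently, for $k\ge3$,

$$\langle x_k-x_{k-2},x_k\rangle=\|x_k\|\|x_{k-2}\|\sin\psi_{k-2}\sin\psi_{k-1}>0.$$

The part $q_k$ of $(x_k-x_{k-2})/2$ orthogonal to $Jx_k$ is thus a positive multiple of $x_k$, as required. ∎

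### 5.2. A linear problem for the unweighted rule

From now on $\kappa_k$ is nondecreasing. Our examples are separable. They extend to any infinite-dimensional $H$ by adding the zero mapping on an orthogonal complement.

A *step* from $x$, of size $\alpha$ and with correction $p\perp g=F(x)$, is given by

$$z=x-\alpha(g-p),\quad u=x-z,\quad v=F(z),\quad\xi=\frac{\langle v,u\rangle}{\|v\|^2},\quad x^+=x-\xi v.$$

It is *plain* if $p=0$. We first construct steps and then make the line search select them.

**Lemma 5.2.** *Let $F=A$ be skew and invertible. Suppose that $s\ne0$ and $\langle s,x\rangle=\|s\|^2$. Put*

$$h=\frac{\|s\|^2}{\alpha\|Ax\|^2},\qquad z=\frac{A^{-1}s}{h}.$$

*Then $z$ is the trial point of a step of size $\alpha$ from $x$ to $x-s$, and $\|p\|\le\|x-z\|/\alpha$.*

*Proof.* We have $\langle Ax,x-z\rangle=\langle x,Az\rangle=\|s\|^2/h=\alpha\|Ax\|^2$. Hence $p=Ax-(x-z)/\alpha$ is orthogonal to $Ax$, which also gives the bound. The hyperplane is $s^\perp$, and the projection of $x$ onto it is $x-s$. ∎

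**Lemma 5.3 (Transfer).** *Let $F=A$ be skew on a finite-dimensional orthogonal sum $E'\oplus E''$ of nonzero invariant subspaces. Suppose that $\omega>0$ and*

$$\omega\|y\|\le\|Ay\|\le m\omega\|y\|\ \text{ for all }y,\qquad K\ge60m^2,\qquad\alpha K\omega\le1.$$

*Then finitely many steps of size $\alpha$ lead from any nonzero $x\in E'$ to a point of $E''$ with norm at least $e^{-600m^2/K}\|x\|$. Each step satisfies $\|p\|\le K\|g\|$ and $\|v-g\|\le\|g\|/5$. The $E'$-component of each iterate has the form $\varrho e^{-tA}x$ with $0\le\varrho\le1$.*

*Proof.* By scaling, assume $\omega=\|x\|=1$. Choose a unit vector $b\in E''$. Put $\lambda=\alpha K/10$, $\chi(t)=\min\{\lambda t,\pi/2\}$, and

$$\gamma(t)=e^{-tA}\big(x\cos\chi(t)+b\sin\chi(t)\big).$$

We keep the iterates on the rays through this curve of unit vectors. By homogeneity, it suffices to construct a step from $\gamma=\gamma(t)$.

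For $0<h\le2\alpha$, put $\gamma_h=\gamma(t+h)$ and $s(h)=\gamma-\langle\gamma,\gamma_h\rangle\gamma_h$. Then $\langle s(h),\gamma\rangle=\|s(h)\|^2$, and

$$\|\gamma_h-\gamma+hA\gamma\|\le\lambda h+\tfrac12m^2h^2,\qquad0\le1-\langle\gamma,\gamma_h\rangle\le2m^2h^2.$$

It follows that

$$\|s(h)/h-A\gamma\|\le\lambda+6m^2\alpha\le\alpha K/5\le\|A\gamma\|/5.\tag{5.2}$$

The continuous function $\|s(h)\|^2/(h\|A\gamma\|^2)$ thus lies between $16h/25$ and $36h/25$. It equals $\alpha$ at some $h\in[\alpha/2,2\alpha]$. For this $h$, Lemma 5.2 gives a step to $\langle\gamma,\gamma_h\rangle\gamma_h$ with $v=s(h)/h$. The bounds on $v-g$ and $p$ follow from (5.2) and $\|A^{-1}\|\le1$.

The curve lies in $E''$ for $t\ge\pi/(2\lambda)$. This range is reached in at most $1+\pi/(\lambda\alpha)\le33/(\alpha^2K)$ steps. Each step multiplies the norm by at least $1-8m^2\alpha^2\ge e^{-16m^2\alpha^2}$. ∎

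Fix $L_0>0$ with $\eta(\sigma+L_0)<\sigma$. Fix also $0<\omega_0\le\min\{1,1/\rho,L_0/2\}$, and put $\omega_i=2^{-i}\omega_0$.

**Problem 2 (P2).** On the orthogonal sum $\mathbb Re_*\oplus E_0\oplus E_1\oplus\cdots$ of a line and planes, let $F=A$, where $Ae_*=0$ and $A=\omega_iJ$ on $E_i$.

Adding a multiple of $e_*$ to a correction does not change $x^+$ for a given step size. It does affect which size the line search selects. For small $\alpha\in\mathcal G$, put

$$K(\alpha)=\Big(\frac1{\alpha(\sigma+L_0)}-1\Big)^{1/2}.$$

**Lemma 5.4.** *Let $F$ be the direct sum of zero on $\mathbb Re_*$ and a monotone $L_0$-Lipschitz mapping. If $\kappa_k\ge K(\alpha)$, any step of size $\alpha$ with $p\perp e_*$ and $\|p\|\le K(\alpha)\|g\|$ can be realized at iteration $k$ under (U).*

*Proof.* Add a multiple of $e_*$ to $p$ so that its norm becomes $K(\alpha)\|g\|$. Then $\alpha(\sigma+L_0)\|d\|^2=\|g\|^2$. The lower bound in (3.3) shows that $\alpha$ passes (U). The upper bound shows that every $\alpha'\ge\alpha/\eta$ fails. ∎

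The *loss* of a sequence of iterations is $\log(r/r')$, where $r$ and $r'$ are the initial and final norms of the component in $\bigoplus E_i$. Two operations are available under (U).

**Waiting.** A plain step in $E_i$ multiplies the norm by $(1+\alpha^2\omega_i^2)^{-1/2}$, where $\alpha\le\rho$. Thus $2^i$ iterations with $p_k=0$ have loss at most $2^{-i}$.

**Moving.** There are constants $\kappa_*,C_*$ such that, starting at any iteration $k$ with $\kappa_k\ge\kappa_*$, we can move from one plane to an adjacent plane with loss at most $C_*/\kappa_k$. To see this, take the smallest $\alpha\in\mathcal G$ with $K(\alpha)\le\kappa_k$. For large $\kappa_k$, we have $K(\alpha)\ge c\kappa_k\ge240$ and $\alpha K(\alpha)\le1$. Now apply Lemma 5.3 with $m=2$, and then Lemma 5.4.

**Theorem 5.5.** *If $\kappa_k$ is nondecreasing and $\sum1/(k\kappa_k)<\infty$, then P2 has a run under (U) with no weak limit.*

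*Proof.* By condensation, $\sum_i1/\kappa_{2^i}<\infty$. Hence there is an infinite set $I$ with $\sum_{i\in I}i/\kappa_{2^i}<\infty$.

Start at a unit vector of $E_{i_0}$, where $\kappa_{2^{i_0}}\ge\kappa_*$. For $i=i_0,i_0+1,\dots$, first wait $2^i$ iterations in $E_i$. If $i\in I$, move plane by plane to $E_0$ and back. Then move to $E_{i+1}$. The total loss is at most

$$\sum_i\Big(2^{-i}+\frac{C_*}{\kappa_{2^i}}\Big)+\sum_{i\in I}\frac{2C_*i}{\kappa_{2^i}}<\infty.$$

The $E_0$-component of $x_k$ therefore vanishes along one subsequence and is bounded away from zero along another. Since $\dim E_0=2$, there is no weak limit. ∎

**Corollary 5.6.** *Use (U), let $\kappa_k$ be nondecreasing, and fix $L,R>0$. Let $\mathcal R_N$ be the supremum of $\|F(w_N)\|$ over all $n$, all monotone $L$-Lipschitz mappings on $\mathbb R^n$, and all runs with $\operatorname{dist}(x_1,S)\le R$, allowing any inertia satisfying (3.1). Then $\mathcal R_N\to0$ if and only if $\kappa_k=o(\log k)$.*

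*Proof.* Take $M=R+\sum\varepsilon_k$. If $\kappa_k=o(\log k)$, then for every $\nu>0$ the right side of (4.7) eventually exceeds $3M^2$. Hence $\mathcal R_N\to0$.

Otherwise $i/\kappa_{2^i}$ is bounded along a subsequence. Choose $L_0\le L$ and restrict P2 to $\mathbb Re_*\oplus E_0\oplus\dots\oplus E_i$. Start in $E_i$ with norm $R$, wait $2^i$ iterations, move to $E_0$, and continue with $p_k=0$. On arrival in $E_0$, the loss is bounded independently of $i$. Thus $\mathcal R_N$ exceeds a fixed positive number for some $N\ge2^i$. ∎

### 5.3. A nonlinear problem for the unweighted rule

In P2, the passage to slower planes costs a multiple of $\sum_i1/\kappa_{2^i}$. The next lemma makes this passage almost free by means of a penalty for leaving a convex cone. Only the cost of returning to $E_0$ then remains.

**Lemma 5.7.** *For $0<\nu\le1/12$ there is $\bar\kappa(\nu)$ with the following property. For every sufficiently large $i$, there are a finite-dimensional space $W$ and a monotone, positively homogeneous, $L_0$-Lipschitz mapping $F_W$ on $W$. For $F=A\oplus F_W$, rule (U) and $\kappa_k\ge\bar\kappa(\nu)$, finitely many iterations lead from any nonzero $x\in E_0$ to a point $x'+x''$ with*

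$$x'\in E_i,\qquad\|x'\|\ge(1-6\nu)\|x\|,\qquad x''\in W,\qquad F_W(x'')=0.$$

*Proof.* Fix an integer $m\ge2/\nu$. Let $W=P\oplus Q$, where $P$ is a plane and $Q=Q_0\oplus Q'$. Here $Q_0$ is a line and $Q'=Q_1\oplus\dots\oplus Q_{m-1}$ is a sum of planes. Let $B=0$ on $Q_0$ and $B=jJ$ on $Q_j$.

Choose a unit vector $\phi\in Q$ whose components have squared norm $2/(m+1)$ in $Q_0$ and $2(1-j/m)/(m+1)$ in $Q_j$. Since the Fejér kernel is nonnegative,

$$\langle e^{-tB}\phi,\phi\rangle=\frac{2+2\sum_{j=1}^{m-1}(1-j/m)\cos jt}{m+1}\ge\frac1{m+1}.\tag{5.3}$$

Define a closed convex cone and its penalty by

$$\mathcal C=\{(y,r)\in P\oplus Q:\|y\|\le\nu\langle r,\phi\rangle\},\qquad f=\tfrac{\omega_0}2\operatorname{dist}(\cdot,\mathcal C)^2,\qquad G=\nabla f.$$

The mapping $G$ is monotone and $\omega_0$-Lipschitz. Its values lie in the polar cone of $\mathcal C$, which is contained in $P\oplus\mathbb R\phi$, and $\langle G(x),x\rangle=\|G(x)\|^2/\omega_0$. By symmetry, the $P$-component of $G(y,r)$ is a multiple of $y$. We regard $f$ and $G$ as functions of the $W$-component of a point.

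For $0\le\omega\le\omega_0/m$, set

$$F_W(y,r)=(\omega_0Jy,\ \omega Br)+G(y,r).$$

This mapping is monotone, positively homogeneous and $L_0$-Lipschitz. We shall take $\omega=\omega_i$. Write $A_\omega=F-G$ for the skew part of $F$. By homogeneity and rotational symmetry, it suffices to treat one unit starting vector in $E_0$. All steps below have one size $\alpha\in\mathcal G$ and satisfy $\|p\|\le K\|g\|$ with $K=K(\alpha)$, so Lemma 5.4 realizes them.

*Step 1: reaching the ray through $\phi$ when $\omega=0$.* The iterates have the form $x=y_0+y+\tau\phi$, with $y_0\in E_0$, $y\in P$ and $\|x\|\le1$. Note that $G(x)\perp A_0x$. While $\|y_0\|\ge\nu$, use

$$p=K\omega_0\big(\|y_0\|J\hat y-\|y\|J\hat y_0\big).$$

Hats denote normalized vectors, and $\hat y$ is any unit vector of $P$ if $y=0$. This correction is orthogonal to both $A_0x$ and $G(x)$, and $\|p\|=K\|A_0x\|\le K\|g\|$.

In the following estimates, constants may depend on $\nu$ but not on $\alpha$. As $\alpha\to0$, we have $K\asymp\alpha^{-1/2}$ and $\|u\|+\|v-g\|=O(\sqrt\alpha)\|g\|$. By (3.3), $\langle v,u\rangle/(\alpha\|g\|^2)$ lies between $\sigma/(\sigma+L_0)$ and $1$. Hence $\xi\asymp\alpha$.

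Put $\mu(x)=\|y\|+\tau/\nu$ and $e=\hat y+\phi/\nu$. Since $e\in\mathcal C$, we have $\langle e,G(z)\rangle\le0$. Also

$$\langle e,A_0z\rangle=-\alpha K\omega_0^2\|y_0\|+O(\alpha).$$

For small $\alpha$, therefore,

$$\mu(x^+)\ge\langle e,x^+\rangle=\mu(x)-\xi\langle e,v\rangle\ge\mu(x)+c\,\xi\sqrt\alpha.$$

Since $\mu$ is bounded, this phase is finite, and $\sum\xi=O(\alpha^{-1/2})$ over its steps.

We have $\langle G(x),g\rangle=\|G(x)\|^2$ and $\|v-g\|^2=O(\alpha)$. The descent lemma for $f$ thus gives

$$f(x^+)\le f(x)-\tfrac12\xi\|G(x)\|^2+O(\alpha\xi).$$

Initially $f=0$. Hence the final value of $f$ and the sum $\sum\xi\|G(x)\|^2$ are both $O(\sqrt\alpha)$. Furthermore, $\langle v,z\rangle=\|G(z)\|^2/\omega_0$, so

$$\|x\|^2-\|x^+\|^2=2\xi\langle v,z\rangle+\xi^2\|v\|^2\le C\xi\big(\|G(x)\|^2+\alpha\big).$$

The final squared norm is therefore $1-O(\sqrt\alpha)$.

As $\alpha\to0$, every cluster point of the final iterates has norm one and satisfies $\|y_0\|\le\nu$ and $\|y\|\le\nu\tau$. Such a point has $\tau\ge1-2\nu^2$, so it lies within $2\nu$ of $\phi$. Fix $\alpha$ so small that the final iterate lies within $3\nu$ of $\phi$, and that

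$$K\ge600m^2/\nu,\qquad\alpha K\le1,\qquad\alpha L_0\sqrt{1+K^2}<1.$$

Set $\bar\kappa(\nu)=K$. Since $\|x^+-x\|\le\|u\|$, the last inequality ensures that no step produces a zero residual.

Continue with plain steps of size $\alpha$. Since $\|F(x)\|^2=\|A_0x\|^2+\|G(x)\|^2$, Theorem 4.4(a) shows that they converge to a point $\bar\tau\phi$. The vector $\phi$ is itself a solution, so (4.4) gives $|\bar\tau-1|\le3\nu$.

Choose $0<\zeta\le\nu/(16(m+1))$ such that $G$ vanishes on the closed ball of radius $4\zeta$ about $\bar\tau\phi$. Stop once the iterate is within $\zeta$ of $\bar\tau\phi$.

*Step 2: reaching $Q$ exactly for small $\omega>0$.* Constants may now depend on $\nu$ and $\alpha$, but not on $\omega$. Repeat the finitely many steps above, replacing each correction by its projection onto $\{p:p\perp g,\ \|p\|\le K\|g\|\}$ for the new residual $g$. By continuity, for small $\omega$ we reach a point $Y+r$ within $2\zeta$ of $\bar\tau\phi$, where $Y\in E_0\oplus P$ and $r\in Q$.

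Take $\lceil\omega^{-1/2}\rceil$ plain steps for the skew mapping $A_\omega$. Since $\alpha\omega_0\le1/2$, they satisfy $\alpha/2\le\xi\le\alpha$, and

$$\|Y^+\|^2=\big((1-\xi\alpha\omega_0^2)^2+\xi^2\omega_0^2\big)\|Y\|^2\le(1-\alpha^2\omega_0^2/4)\|Y\|^2,\qquad\|r^+-r\|=O(\omega).$$

For small $\omega$, all iterates and trial points stay in the ball where $G=0$. These are therefore also steps for $F$. At the end, $\|Y\|=O(\omega^2)$.

Write $r=r_0+r'$ with $r_0\in Q_0$ and $r'\in Q'$. The kernel component $r_0$ does not affect steps for $A_\omega$, and $\|A_\omega r'\|\asymp\omega$. Let

$$s'=\xi'A_\omega(r'-\alpha A_\omega r')$$

be the vector subtracted in a plain step for $A_\omega$ from $r'$. It satisfies $\langle s',r'\rangle=\|s'\|^2=\alpha\xi'\|A_\omega r'\|^2$.

Apply Lemma 5.2 on $E_0\oplus P\oplus Q'$, with $x=Y+r'$ and $s=Y+s'$. Then $h=\xi'(1+O(\omega^2))$, and hence $z=x-\alpha A_\omega x+O(\omega^2)$. Thus $\|p\|=O(\omega^2)\le K\|g\|$ for small $\omega$, and $G(z+r_0)=0$. This step removes $Y$. We reach a point of $Q$, again written $r=r_0+r'$, within $4\zeta$ of $\bar\tau\phi$.

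*Step 3: transfer to $E_i$.* Take $\omega=\omega_i$ with $i$ large. Apply Lemma 5.3 to $A_\omega$, with $E'=Q'$ and $E''=E_i$. The iterates and trial points have zero $P$-component. The $Q$-component of each iterate has the form

$$r_0+\varrho e^{-tB}r'=(1-\varrho)r_0+\varrho e^{-tB}r,\qquad0\le\varrho\le1.$$

By (5.3), its inner product with $\phi$ is at least

$$\frac{\bar\tau}{m+1}-4\zeta\ge\frac1{2(m+1)}.$$

The trial points are within $O(\omega)$ of the iterates. Hence $G$ vanishes at all these points, and the steps are steps for $F$.

The final point is $x'+r_0$, where $x'\in E_i$ and $F_W(r_0)=0$. Moreover,

$$\|x'\|\ge e^{-\nu}\|r'\|\ge e^{-\nu}\Big(\bar\tau\sqrt{1-\tfrac2{m+1}}-4\zeta\Big)\ge1-6\nu.\qquad∎$$

**Problem 3 (P3).** Let $F=A\oplus F_{W_1}\oplus F_{W_2}\oplus\cdots$, where the blocks are supplied by Lemma 5.7. This mapping is monotone and $L_0$-Lipschitz, and $F(0)=0$.

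**Theorem 5.8.** *If $\kappa_k$ is nondecreasing and $\limsup\kappa_k/\log k=\infty$, the blocks can be chosen so that P3 has a run under (U) with no weak limit.*

*Proof.* The hypothesis gives $\liminf_i i/\kappa_{2^i}=0$. Put $\nu_j=2^{-j-3}$ for $j\ge1$. Choose $i_j\ge j$ such that

$$i_j/\kappa_{2^{i_j}}\le2^{-j},\qquad\kappa_{2^{i_j}}\ge\max\{\kappa_*,\bar\kappa(\nu_j)\},$$

and such that $i_{j+1}$ is large enough for Lemma 5.7 with $\nu=\nu_j$. Let $F_{W_j}$ be the resulting block.

Start at a unit vector of $E_{i_1}$. In round $j$, wait $2^{i_j}$ iterations in $E_{i_j}$, move plane by plane to $E_0$, and use $W_j$ to reach $E_{i_{j+1}}$. During this round, the components in all other spaces $W_l$ are zeros of their blocks. They remain fixed and do not affect the iteration.

The loss in round $j$ is at most

$$2^{-j}+C_*2^{-j}-\log(1-6\nu_j),$$

which is summable. As in Theorem 5.5, the $E_0$-component has no limit. ∎

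### 5.4. A linear problem for the weighted rule

**Problem 4 (P4).** Add an orthogonal unit vector $e$ to the space of P2, and let $F(y+be)=Ay+(b/\rho)e$.

A small coordinate $b$ enlarges the residual, and hence the permitted correction. It can nevertheless vanish at the trial point of a step of size $\rho$.

**Theorem 5.9.** *If $\kappa_k$ is nondecreasing and unbounded, then P4 has a run under (W) with no weak limit.*

*Proof.* We give two ways to move between $E_i$ and $E_{i+1}$, in either direction, starting with norm in $[1/2,1]$. Both begin and end with $b=0$. Recall that a step passes (W) when $\xi\|v\|\ge\sigma\|u\|^2$.

*Move I: for large $i$, loss $O(\omega_i^{1/4})$ is attainable at any iteration.* Write $\omega=\omega_i$, and use $\alpha=\rho$ throughout. Suppose that $y$ lies in one of the two planes, $1/4\le\|y\|\le1$, and $0\le b\le\omega^{3/4}$. Put $\gamma=\|Ay\|\asymp\omega$. For $|t|\le\omega^{1/2}$, take

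$$p=t\Big(\gamma e-\frac{b}{\rho\gamma}Ay\Big).$$

Then $p\perp g$ and $\|p\|=|t|\|g\|\le\|g\|$. Direct calculation gives

$$z=y-(\rho+tb/\gamma)Ay+\rho t\gamma e,\qquad\langle v,u\rangle=\gamma^2(\rho+2tb/\gamma-\rho t^2).$$

Uniformly as $\omega\to0$, we obtain $\|v\|/\gamma\to1$, $\xi\to\rho$ and $\|u\|^2=O(\omega^{3/2})$. The first trial size $\rho$ therefore passes (W).

Since $b^+=b-\xi t\gamma$, varying $t$ changes $b$ by any prescribed amount of absolute value at most $c\omega^{3/2}$. The vector $y$ stays in its plane, and $\|y\|^2$ changes by $O(\omega^2)$ per step. Thus $O(\omega^{-3/4})$ steps take $b$ from $0$ to $\omega^{3/4}$, or back, with loss $O(\omega^{5/4})$.

First raise $b$ to $\omega^{3/4}$. Next apply Lemma 5.3 to $y$, with $m=2$ and $K=\omega^{-1/4}/\rho$. Its corrections are orthogonal to $g$ and satisfy

$$\|p\|\le K\omega=b/\rho\le\|g\|.$$

The trial points have zero $e$-component. Hence $b$ stays fixed and $y$ evolves exactly as in that lemma. Here

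$$\xi\|v\|=\rho\|Ay\|^2/\|v\|\ge c\omega,\qquad\|u\|^2=O(\omega^{3/2}),$$

so (W) again accepts $\rho$. The loss is $O(\omega^{1/4})$. Finally, lower $b$ to zero.

*Move II: for fixed $i$, arbitrarily small loss is attainable once $\kappa_k$ is large enough.* Keep $b=0$. Apply Lemma 5.3 with a small $\alpha\in\mathcal G$ and $K=\alpha^{-1/3}$. The loss is $O(\alpha^{1/3})$.

For each step, $d^0=-g+p$ satisfies $\|d^0\|\le2K\|g\|$. Since $K^2=o(1/\alpha)$, we can add a multiple of $e_*$ to obtain a direction $d$ with

$$\|d\|^2=\frac{\|g\|^2}{\sigma\alpha\|v\|}.$$

By (5.1), a trial size $\alpha'$ passes (W) exactly when

$$\alpha'\|A(x+\alpha'd^0)\|\le\alpha\|v\|.$$

This holds at $\alpha'=\alpha$. For $\alpha'\le\alpha^{1/2}$, we have $\|A(x+\alpha'd^0)\|=(1+O(\alpha^{1/6}))\|g\|$. For small $\alpha$, the test therefore fails on $[\alpha/\eta,\alpha^{1/2}]$. For $\alpha'>\alpha^{1/2}$, (5.1) bounds the left side below by

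$$\alpha'\|g\|^2/\|d^0\|\ge\alpha^{5/6}\|g\|/2,$$

so the test fails there too. The search selects $\alpha$. Finally, $\|v\|\ge c\omega_i$, so $\|d\|/\|g\|$ is bounded in terms of $\alpha$ and $i$. The safeguard holds once $\kappa_k$ exceeds this bound.

*The run.* Choose $1\le i_1<i_2<\cdots$ so that Move I is available for $i\ge i_1$, and its loss bounds sum to at most $2^{-j-3}$ over $i\ge i_j$. Start at a unit vector of $E_{i_1}$. Round $j$ begins in $E_{i_j}$ and has four parts.

1. Move to planes of increasing index by Move I. Continue until $\kappa_k$ permits every Move II among $E_0,\dots,E_{i_j}$ with loss at most $2^{-j-3}/i_j$.
2. Return to $E_{i_j}$ by Move I.
3. Go to $E_0$ and back by Move II.
4. Go to $E_{i_{j+1}}$ by Move I.

The total loss is at most $\sum_{j\ge1}5\cdot2^{-j-3}<\log2$. Every move therefore starts with norm in $[1/2,1]$, as required. The $E_0$-component is zero infinitely often and has norm at least $1/2$ infinitely often. ∎

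**Remark 5.10.** Move I needs only $\kappa_k=1$. Repeating it toward planes of increasing index gives a run on P4 that converges weakly to zero but not in norm. Theorem 4.6 thus fails under (W), even for a linear mapping and a constant safeguard.

## 6. Conclusion

Since linear mappings are odd, Sections 4 and 5 establish every entry of Table 1. In a fixed dimension, the safeguard of [13] may grow like $k^{1/4}$. In infinite dimensions, a nondecreasing safeguard that covers all orthogonal corrections must remain bounded under the weighted line search. Under the unweighted line search it may grow logarithmically, and no faster, for general monotone Lipschitz mappings. We leave open whether corrections formed from a fixed number of previous displacements permit faster growth in infinite dimensions.
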